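# Collective Wisdom Maximization on Changing Networks: When Is Foresight Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents make uncorrelated guesses about an unknown quantity and discuss them according to the Abelson model. On a fixed network, the susceptibilities that minimize the variance of the consensus are determined by centralities and individual variances. When the network changes during the discussion, social power depends on links that have not yet appeared. We ask whether attaining the minimum variance exactly, with susceptibilities in $[0,1]$, then requires knowledge of the future. It does not if the nonzero weights that an agent assigns at any one time have uniformly bounded ratios. In that case one local dynamics, in which agents exchange auxiliary numbers with their current sources and listeners, succeeds whenever a planner with full foresight can succeed for all variance profiles. This happens exactly when the persistent links form a strongly connected graph, however long the pauses between interactions. With bounded weights and uniform connectivity, convergence is exponential. Without bounded ratios, foresight can be necessary: on a random network of four agents, the planner succeeds almost surely, while every causal policy succeeds with arbitrarily small probability.

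## I. Introduction

A group often knows more than any of its members, but discussion does not automatically bring this knowledge out. In averaging models such as Abelson's [1], the final opinion weighs each initial guess by the social power of its author, which may have little to do with her accuracy [2], [3]. Individuals can correct for this through their susceptibility to influence. Como, Fagnani and Proskurnikov [4] study this possibility in discrete time, and Tian et al. [5] minimize collective bias over susceptibilities in the Friedkin–Johnsen model. The work closest to ours is that of Baković, Como, Fagnani, Proskurnikov and Tegling [6]. They show that the optimal susceptibility in the Abelson model is proportional to centrality times variance, and they give a distributed dynamics that learns it. The network is fixed and the centralities are supplied to the agents. They also observe that learning during the discussion does not in general produce the optimal consensus.

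For changing networks, much is known about agreement. It holds under uniform connectivity, can fail when the pauses between interactions grow [7], and is restored by reciprocity [8]. The role of centrality is taken by Kolmogorov's absolute probability sequence [9], [10], whose uniform positivity is characterized by approximate reciprocity [11]. These results take the influence rates as given. Algorithms that reach a prescribed average include node balancing on fixed graphs [12], surplus methods under uniform connectivity [13], and push-sum [14], which tolerates logarithmically growing pauses [15]. Arbitrary pauses can be handled by exchanging vectors indexed by the agents [16]. The methods in [13]–[16] redesign the opinion update. A susceptibility is a much weaker instrument, since it scales the influence of all current sources by the same factor.

The formula of [6] raises a question of causality. On a changing network, the social power of an agent is a limit that depends on the entire future of the network. A planner who knows this future may be able to compensate for it. Can agents who see only their present neighbors do as well? To our knowledge, this question has not been considered.

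### A. Contributions and paper outline

We propose a susceptibility dynamics that runs during the discussion and uses no centralities, no knowledge of the group size, and no separation of time scales. It does require feedback from listeners to the agents they listen to. When simultaneous weights are comparable, it attains the minimum variance under a connectivity condition that even a planner needs in order to handle all variance profiles. The result covers networks on which push-sum fails, and on which no susceptibilities bounded away from zero guarantee agreement. On a fixed strongly connected network, it gives exact optimality within a single discussion. We also show that the equivalence with the planner is false if comparability is dropped.

Section II presents the model and the results, which are proved in Section III and the Appendix. Section IV works out two examples, and Section V concludes.

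## II. Problem setup

### A. Notation

The vector of all ones is $\mathbb 1$, and $[\mathbf z]$ is the diagonal matrix with diagonal $\mathbf z$. Inequalities between vectors or matrices are entrywise. We write $\mathcal L[W]=[W\mathbb 1]-W$ and $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$. Differential equations hold almost everywhere, and integrals without limits are over $[0,\infty)$. We use the standard fact that a bounded continuous curve with finitely many limit points converges, because its limit set is connected.

### B. The Model

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *network* is a measurable, locally bounded function $W(t)$ whose values are nonnegative $n\times n$ matrices with zero diagonal. If $W_{ij}(t)>0$, then $j$ is a *source* of $i$ and $i$ is a *listener* of $j$ at time $t$. Put $d_i(t)=\sum_jW_{ij}(t)$.

Agent $i$ starts from $x_i(0)=\theta+\xi_i$. The errors are uncorrelated, with mean zero and variances $\sigma_i^2\in(0,\infty)$. Opinions evolve as

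$$\dot x_i=z_i(t)\sum_jW_{ij}(t)(x_j-x_i).\tag{1}$$

The susceptibility *schedule* $\mathbf z:[0,\infty)\to[0,1]^n$ is measurable and does not depend on the opinions. Thus $\mathbf x(t)=\Phi(t)\mathbf x(0)$ for an invertible stochastic matrix $\Phi(t)$. Define

$$P=\sum_j\sigma_j^{-2},\qquad \nu_j=\frac{\sigma_j^{-2}}P,\qquad \hat\theta=\sum_j\nu_jx_j(0).$$

Expanding the square gives

$$\operatorname{Var}[x_i(t)]=\frac1P+\sum_j\sigma_j^2\big(\Phi_{ij}(t)-\nu_j\big)^2.$$

Here $1/P$ is the optimal variance found in [6]. All variances tend to this value if and only if $\mathbf x(t)\to\hat\theta\mathbb 1$ for every $\mathbf x(0)$. We call such a schedule *wise*.

To recognize wise schedules, we solve the adjoint of (1) forward in time, starting from the agents' expertise:

$$\dot q_i=\sum_j(f_{ij}-f_{ji}),\qquad f_{ij}=q_iz_iW_{ij},\qquad q_i(0)=\sigma_i^{-2}.\tag{2}$$

In words, listening moves weight from the source to the listener. The next proposition adapts the theory of absolute probability sequences [9], [10] to our setting. It is proved in the Appendix.

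**Proposition 1.** *Let $\mathbf z$ be a schedule and let $\mathbf q$ solve (2).*

1. *For all $t$, $\mathbb 1^\top\mathbf q(t)=P$ and $\mathbf q(t)^\top\mathbf x(t)=P\hat\theta$.*
2. *If $\mathbf z$ is wise, then $\mathbf q(t)\ge0$ for all $t$.*
3. *If $\inf_{i,t}q_i(t)>0$ and the links with $\int z_iW_{ij}=\infty$ form a weakly connected graph on $\mathcal V$, then $\mathbf z$ is wise.*

The agents must therefore keep listening without exhausting anyone's weight. The difficulty is that an agent cannot listen to a neglected source without also drawing on every other source who is speaking at that moment.

Call a link $(i,j)$ *persistent* if $\int W_{ij}=\infty$. Call it *essential* if, for some $\delta\in(0,1]$,

$$\int_{\{t\,:\,W_{ij}(t)\ge\delta d_i(t)\}}W_{ij}(t)\,dt=\infty.$$

The two notions coincide under the following condition.

**Assumption 1 (comparable weights).** There is $\delta>0$ such that $W_{ij}(t)>0$ implies $W_{ij}(t)\ge\delta d_i(t)$.

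This holds, for instance, for every unweighted network and whenever all weights lie in $\{0\}\cup[a,b]$ with $a>0$. It does not restrict when links appear. The following obstruction, also proved in the Appendix, applies even to a planner who knows $W$ in advance.

**Proposition 2.** *If the graph of persistent links is not strongly connected, then there are variances for which no schedule is wise.*

We now define the dynamics. Agent $i$ divides her weight between two accounts, $p_i$ and $r_i$. She also keeps a number $c_{ij}$, the *novelty* of $j$, for each source she has met. Initially $p_i=r_i=\sigma_i^{-2}/2$ and $c_{ij}=1$. The first account evolves by

$$
\begin{gathered}
u_i=\operatorname{sat}\Big(\frac1{d_i}\sum_jW_{ij}\Big(1+c_{ij}-\frac{p_i}{p_j}\Big)\Big),\\
\dot p_i=\sum_j\big(p_iu_iW_{ij}-p_ju_jW_{ji}\big),\qquad \dot c_{ij}=-u_iW_{ij}c_{ij},
\end{gathered}\tag{3}
$$

with $u_i=0$ when $d_i=0$. The second evolves by

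$$w_i=\min_{j\,:\,j=i\text{ or }W_{ij}>0}\Big(\frac{r_j}{r_i}\Big)^2,\qquad \dot r_i=\sum_j\big(r_iw_iW_{ij}-r_jw_jW_{ji}\big).\tag{4}$$

Her susceptibility is

$$z_i=\frac{p_iu_i+r_iw_i}{p_i+r_i}.\tag{5}$$

Besides her own variance and current weights $W_{ij}$, agent $i$ needs the two accounts of each current source, and the two total rates at which her current listeners draw on her accounts. None of these messages contains an opinion.

In (3), an agent listens when her account is small relative to those of her sources, as in backpressure routing [17]. Novelty lets her exceed this limit in favor of sources she has heard little from. The second account keeps susceptibilities positive and provides speed under the following condition.

**Assumption 2 (uniform connectivity).** There are $M,T,\beta>0$ such that $W_{ij}(t)\le M$ for all $i,j,t$, and

$$\int_t^{t+T}\sum_{i\in S,\,j\notin S}W_{ij}(s)\,ds\ge\beta$$

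for all $t\ge0$ and all nonempty proper subsets $S$ of $\mathcal V$.

Our main results are the following.

**Theorem 3.** *For every network and all variances, system (3)–(5) has a unique solution on $[0,\infty)$, and $z_i(t)\in(0,1]$. Moreover:*

1. *If the graph of essential links is strongly connected, then $\mathbf z$ is wise.*
2. *Under Assumption 2, $\inf_{i,t}z_i(t)>0$, and there are $C,\lambda>0$ such that, for all $\mathbf x(0)$ and $t$,*
$$\max_i|x_i(t)-\hat\theta|\le Ce^{-\lambda t}\max_{i,j}|x_i(0)-x_j(0)|.$$

**Corollary 4.** *Under Assumption 1, the following are equivalent:*

- *(a) For every variance profile, some schedule is wise.*
- *(b) The graph of persistent links is strongly connected.*
- *(c) For every variance profile, the schedule generated by (3)–(5) is wise.*

Indeed, (a) implies (b) by Proposition 2, (b) implies (c) by Theorem 3, and (c) implies (a) trivially.

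Without Assumption 1, no other dynamics could achieve this equivalence. A *causal policy* assigns a schedule to each network in such a way that $\mathbf z$ on $[0,t)$ depends only on the variances and on $W$ on $[0,t)$. It may be centralized.

**Theorem 5.** *For every $\varepsilon>0$, there is a random network on four agents, with piecewise constant weights in $[0,1]$, such that:*

1. *Almost surely, a wise schedule exists for every variance profile.*
2. *For unit variances, every causal policy produces a wise schedule with probability at most $\varepsilon$.*

## III. Analysis

We study the two accounts separately and then add them.

### The dynamics of the accounts

The right-hand sides of (3) and (4) are measurable in time. On $\{\mathbf p>0,\mathbf r>0\}$ they are locally Lipschitz in the state, uniformly on bounded time intervals. Hence there is a unique maximal solution. Along it, $\mathbb 1^\top\mathbf p=\mathbb 1^\top\mathbf r=P/2$ and

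$$c_{ij}(t)=\exp\Big(-\int_0^tu_iW_{ij}\Big)\in(0,1].$$

Put $h_{ij}=p_iu_iW_{ij}$ and $\rho_i=\sum_ju_iW_{ij}c_{ij}\ge0$. Since $\rho_i=-\sum_j\dot c_{ij}$, its integral over the interval of existence is at most $n$. Also, $u_i>0$ only when the argument of $\operatorname{sat}$ is positive, so $\sum_ju_iW_{ij}(1+c_{ij}-p_i/p_j)\ge0$. This is the inequality

$$\sum_jh_{ij}\Big(\frac1{p_j}-\frac1{p_i}\Big)\le\rho_i.\tag{6}$$

It follows that

$$\frac d{dt}\sum_i\log p_i=\sum_{i,j}h_{ij}\Big(\frac1{p_i}-\frac1{p_j}\Big)\ge-\sum_i\rho_i.$$

As every $p_j$ is at most $P$, we obtain

$$p_i(t)\ge p_{\min}:=e^{-n^2}P^{1-n}\prod_jp_j(0)>0.\tag{7}$$

For the second account, put $g_{ij}=r_iw_iW_{ij}$. By (4),

$$g_{ij}\le W_{ij}\min\{r_i,\,r_j^2/r_i\}\le W_{ij}\min\{r_i,r_j\}.\tag{8}$$

Thus $\dot r_i\ge-r_i\sum_jW_{ji}$, and $r_i$ is bounded away from zero on bounded time intervals. The solution is therefore global. Since $u_i\in[0,1]$ and $w_i\in(0,1]$, we have $z_i\in(0,1]$.

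Finally, (5) says that $(p_i+r_i)z_i=p_iu_i+r_iw_i$. Adding the equations for the two accounts shows that $\mathbf q=\mathbf p+\mathbf r$ is the solution of (2). In particular,

$$q_i\ge p_{\min},\qquad z_i\ge\frac{p_{\min}u_i}P,\qquad z_i\ge\frac{r_iw_i}P.\tag{9}$$

### The proof of Theorem 3, part 1

*Step 1: $\mathbf p$ converges.* Let $k\ge1$ be an integer. Convexity of $s\mapsto s^{-k}$, applied at the points $1/p_i$ and $1/p_j$, gives

$$p_i^k-p_j^k\le kp_i^{k+1}\Big(\frac1{p_j}-\frac1{p_i}\Big).$$

The factor $kp_i^{k+1}$ does not depend on $j$, so (6) applies:

$$\frac1{k+1}\frac d{dt}\sum_ip_i^{k+1}=\sum_{i,j}h_{ij}(p_i^k-p_j^k)\le kP^{k+1}\sum_i\rho_i.$$

The right-hand side is integrable. Each power sum of $\mathbf p$ is thus nonnegative and, up to a convergent term, nonincreasing, so it converges. The first $n$ power sums determine a vector up to a permutation of its entries. Hence $\mathbf p(t)$ has finitely many limit points and converges to some $\mathbf p^*>0$.

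*Step 2: links used without bound join equal accounts.* For $k=1$ we have the identity

$$p_i-p_j=p_i^2\Big(\frac1{p_j}-\frac1{p_i}\Big)-\frac{(p_i-p_j)^2}{p_j}.$$

Together with (6), it gives

$$\frac12\frac d{dt}\sum_ip_i^2\le P^2\sum_i\rho_i-\frac1P\sum_{i,j}h_{ij}(p_i-p_j)^2.$$

Therefore $\int h_{ij}(p_i-p_j)^2<\infty$ for all $i,j$. By (7),

$$\int u_iW_{ij}=\infty\quad\Longrightarrow\quad p_i^*=p_j^*.\tag{10}$$

*Step 3: every essential link is used without bound.* Let $S$ be the set of agents at which $\mathbf p^*$ is smallest. Let $i\in S$, and let $(i,k)$ be essential with constant $\delta$. Suppose that $\int u_iW_{ik}<\infty$. Then $c_{ik}(t)\ge\gamma$ for some $\gamma\in(0,1]$ and all $t$.

Since $i\in S$, for all large $t$ we have $1-p_i/p_j\ge-\delta\gamma/2$ for every $j$. At any such time with $W_{ik}\ge\delta d_i>0$,

$$\frac1{d_i}\sum_jW_{ij}\Big(1+c_{ij}-\frac{p_i}{p_j}\Big)\ge\delta\gamma-\frac{\delta\gamma}2,$$

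and so $u_i\ge\delta\gamma/2$. Because $(i,k)$ is essential, this forces $\int u_iW_{ik}=\infty$, a contradiction.

Hence $\int u_iW_{ik}=\infty$, and $k\in S$ by (10). No essential link leaves $S$, so strong connectivity gives $S=\mathcal V$. The argument therefore applies to every essential link. By (9), each of them satisfies $\int z_iW_{ik}=\infty$, and $\mathbf q\ge p_{\min}\mathbb 1$. Part 3 of Proposition 1 shows that $\mathbf z$ is wise. ∎

### The proof of Theorem 3, part 2

We first bound $\mathbf r$ from below by an invariant polytope. The separation of scales used here resembles the tier arguments for reaction networks [18].

By (8), $|\dot r_i|\le nMr_i$. Over a time interval of length $T$, each $r_i$ thus changes by a factor of at most $K=e^{nMT}$. Set

$$R=2+\frac{2n^2MTK^4}\beta,\qquad \ell_{k+1}=\frac{R\,\ell_k^3}{\ell_1^2}.$$

Then $\ell_{k+1}\ge2\ell_k$, and the ratios $\ell_k/\ell_1$ do not depend on $\ell_1$. Choose $\ell_1>0$ so small that $\ell_n<\min_ir_i(0)/K$. We claim that

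$$r_S(t):=\sum_{i\in S}r_i(t)>\ell_{|S|}\quad\text{for all }t\ge0\text{ and all nonempty }S\subseteq\mathcal V.\tag{11}$$

This holds on $[0,T]$, and it holds at all times for $S=\mathcal V$. Suppose that it first fails at time $t>T$, with $r_S(t)=\ell_k$ and $|S|=k<n$. For $j\notin S$, the weak form of (11) for $S\cup\{j\}$ gives $r_j(t)\ge\ell_{k+1}-\ell_k\ge\ell_{k+1}/2$. Throughout $[t-T,t]$, all entries of $\mathbf r$ are at least $\ell_1$, and

$$r_i\le K\ell_k\quad(i\in S),\qquad r_j\ge\frac{\ell_{k+1}}{2K}\quad(j\notin S).$$

For $i\in S$ and $j\notin S$, (4) and (8) then give

$$g_{ij}\ge\frac{\ell_1^2}{K\ell_k}W_{ij},\qquad g_{ji}\le\frac{Mr_i^2}{r_j}\le\frac{2MK^3\ell_1^2}{R\,\ell_k}.$$

Flows within $S$ cancel in $\dot r_S$. By Assumption 2,

$$r_S(t)-r_S(t-T)\ge\frac{\ell_1^2}{\ell_k}\Big(\frac\beta K-\frac{2n^2MTK^3}R\Big)>0.$$

This contradicts $r_S(t-T)>\ell_k=r_S(t)$ and proves (11). By (9), $z_i\ge z_{\min}:=\ell_1^2/P^2$.

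The rest is the standard contraction argument. Since $nMI-[\mathbf z]\mathcal L[W]\ge[\mathbf z]W\ge0$, the transition matrix of (1) over $[t,t+T]$ is at least

$$\frac1K\Big(I+\int_t^{t+T}[\mathbf z]W\Big).$$

Put $\eta=K^{-1}\min\{1,z_{\min}\beta/n^2\}$. The entries of this matrix that are at least $\eta$ include the diagonal and form a strongly connected graph. A product of $n-1$ such matrices has all entries at least $\eta^{n-1}$. Hence the nonincreasing quantity $\max_ix_i-\min_ix_i$ contracts by a factor of at most $1-\eta^{n-1}$ over every interval of length $(n-1)T$. By part 1 of Proposition 1, $\hat\theta$ always lies between the smallest and the largest opinion. The estimate follows. ∎

### The proof of Theorem 5

The construction repeats a game of one-way trading [19]. A limited resource is spent on offers that improve until an unknown moment, and a trader without foresight loses a logarithmic factor.

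Choose positive integers $m_k$ such that $b_k=2^{-m_k}$ satisfies

$$\sum_kb_k\le\frac\varepsilon4,\qquad\sum_km_kb_k=\infty.$$

For example, list each integer $m\ge m_0$ exactly $\lceil2^m/m^2\rceil$ times, with $m_0$ large. Let $N_k\in\{0,\dots,m_k\}$ be independent, with $\mathbb P(N_k\ge l)=2^{-l}$ for $0\le l\le m_k$.

Time is divided into rounds $k=1,2,\dots$, each made of slots of unit length. Round $k$ begins with slots $l=0,\dots,N_k$, in which

$$W_{12}=W_{34}=1,\qquad W_{13}=W_{31}=2^lb_k.$$

It ends with a closing slot in which $W_{21}=W_{43}=1$. All other weights are zero.

*The planner.* Let $\alpha=\frac12\min_i\sigma_i^{-2}$. Set $q_1z_1=q_3z_3=\alpha$ in slot $N_k$, set $q_2z_2=q_4z_4=\alpha$ in the closing slot, and let all susceptibilities vanish otherwise. The flows between agents 1 and 3 cancel. In slot $N_k$, weight $\alpha$ moves from agent 2 to agent 1 and from agent 4 to agent 3, and the closing slot moves it back. Thus $\mathbf q\ge\alpha\mathbb 1$, and the susceptibilities lie in $[0,1]$.

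The links $(1,2)$ and $(3,4)$ carry infinite total flow. The link $(1,3)$ carries $\alpha\sum_k2^{N_k}b_k$. The terms $2^{N_k}b_k$ are independent, lie in $(0,1]$, and have means $(1+m_k/2)b_k$. The sum of the means diverges, so the series diverges almost surely. On this event, which does not depend on the variances, part 3 of Proposition 1 shows that the schedule is wise.

*A causal policy.* Take unit variances, so that $P=4$. Let $a_i(t)=q_i(t)z_i(t)$ if $\mathbf q\ge0$ on $[0,t]$, and let $a_i(t)=0$ otherwise. These functions are nonnegative and causal. Put

$$F_{13}=\int a_1W_{13},\qquad F_{31}=\int a_3W_{31}.$$

Condition on $N_1,\dots,N_{k-1}$. The network up to the end of slot $l$ of round $k$ is the same for all outcomes with $N_k\ge l$. On these outcomes, the integral of $a_1+a_3$ over that slot is therefore a fixed number $s_l$.

Consider the outcome $N_k=m_k$, in which all slots occur. As long as $\mathbf q$ has remained nonnegative, $q_2+q_4$ lies in $[0,4]$ and decreases at rate $a_1+a_3$ during these slots. Hence $\sum_ls_l\le4$. The conditional expected contribution of round $k$ to $F_{13}+F_{31}$ is

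$$\sum_{l=0}^{m_k}2^{-l}\cdot2^lb_k\,s_l\le4b_k.$$

It follows that $\mathbb E[F_{13}+F_{31}]\le\varepsilon$.

Now consider an outcome for which the schedule is wise. By Proposition 1, $\mathbf q\ge0$ at all times, so $a_i=q_iz_i$. Take $\mathbf x(0)=(0,0,1,1)^\top$, so that all opinions stay in $[0,1]$ and tend to $1/2$. From (1) and (2),

$$\frac d{dt}(q_1+q_2)=f_{13}-f_{31},\qquad\frac d{dt}(q_1x_1+q_2x_2)=f_{13}x_3-f_{31}x_1.$$

Thus $q_1+q_2\ge2-F_{31}$ and $q_1x_1+q_2x_2\le F_{13}$. Letting $t\to\infty$ gives $F_{13}+F_{31}/2\ge1$. By Markov's inequality, this has probability at most $\varepsilon$. ∎

## IV. Examples

**Growing pauses.** Let $n=3$. Round $k$ consists of four slots of length $k$. In each slot a single link is present, with weight one, in the order $(3,1)$, $(1,3)$, $(3,2)$, $(2,3)$. Assumption 1 holds and all four links are persistent, so (3)–(5) is wise.

In contrast, no schedule with $z_i(t)\ge\kappa>0$ guarantees agreement. This excludes every constant positive profile. The mechanism is the one in [7]. Choose $k_0$ with $\sum_{k\ge k_0}e^{-\kappa k}<1/2$. Since $\Phi$ is invertible, we can choose $\mathbf x(0)$ so that round $k_0$ starts from $(1,0,0)^\top$. In round $k\ge k_0$, agent 3 comes within $e^{-\kappa k}$ of each other agent before that agent listens to her. Each of $x_1$ and $x_2$ therefore moves by at most $e^{-\kappa k}$ in that round, and $x_1-x_2$ stays bounded away from zero.

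Push-sum also fails here. In continuous time, it solves

$$\dot y_i=\sum_j(W_{ij}y_j-W_{ji}y_i)$$

from $y_i(0)=\sigma_i^{-2}x_i(0)$, solves the same equation for $\tilde{\mathbf y}$ from $\tilde y_i(0)=\sigma_i^{-2}$, and outputs $y_i/\tilde y_i$. Of the mass held by agent 1 or agent 2 at the start of round $k$, a fraction at least $1-e^{-k}$ is with the same agent at its end. Choose $\mathbf x(0)$ so that $\mathbf y=(1,-1,0)^\top$ at the start of round 3. Then $\hat\theta=0$. Yet at the end of every subsequent round, $y_1\ge1-2\sum_{k\ge3}e^{-k}>1/2$ and $\tilde y_1\le P$.

This comparison involves different information. Push-sum needs only the total weight of an agent's listeners, whereas (3)–(5) needs their current rates. On the other hand, push-sum reweights individual sources, which (1) does not allow.

**The need for feedback.** Some information about listeners is necessary for anonymous agents, by a symmetry argument of the kind used in [20]. Take a fixed network with unit weights and unit variances, in which agents $1,2,3,4$ have the sources $\{2,3\}$, $\{1,3\}$, $\{1,4\}$, $\{1,2\}$, respectively.

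Suppose that all agents run the same well-posed deterministic rule, using only their own data and auxiliary variables received from their sources. By symmetry, they choose the same susceptibility at every time. Then (1) conserves $\mu^\top\mathbf x$, where $\mu$ is the centrality vector. The graph is strongly connected but not balanced, so $\mu$ is not uniform, and the schedule is not wise.

## V. Conclusions

When simultaneous weights are comparable and susceptibilities lie in $[0,1]$, foresight does not enlarge the class of networks on which the minimum variance is attainable for all variance profiles. That class is described by strong connectivity of the persistent links, and one local dynamics with listener feedback is wise on all of it. Without comparability, foresight can make the difference between attaining the minimum and missing it.

Several questions remain. Our lower bound on the rate in Theorem 3 is doubly exponentially small in $n$, and we have not tried to optimize it. Theorem 5 concerns exact optimality and does not bound the excess variance of a causal policy from below. Finally, we do not have a characterization of the networks with incomparable weights on which a planner, or a causal policy, can succeed.

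## Appendix

### A. Proof of Proposition 1

For every smooth function $\psi$, equations (1) and (2) give

$$\frac d{dt}\sum_iq_i\psi(x_i)=-\sum_{i,j}f_{ij}\big(\psi(x_j)-\psi(x_i)-\psi'(x_i)(x_j-x_i)\big).\tag{12}$$

The choices $\psi(s)=1$ and $\psi(s)=s$ prove part 1.

For part 2, fix $t$ and $j$. Since $\Phi(t)$ is invertible, we can choose $\mathbf x(0)$ so that $\mathbf x(t)$ is the $j$th unit vector. Opinions are nonnegative from then on, so their limit $\hat\theta$ is nonnegative. Part 1 gives $q_j(t)=P\hat\theta\ge0$.

For part 3, all $f_{ij}$ are nonnegative. Taking $\psi(s)=s^2$ in (12) gives

$$\int\sum_{i,j}f_{ij}(x_i-x_j)^2<\infty.\tag{13}$$

Opinions are bounded. For any polynomial $\psi$, the bracket in (12) is therefore bounded in absolute value by a constant times $(x_i-x_j)^2$. By (13), every moment of the measure that places mass $q_i(t)$ at $x_i(t)$ converges.

A finitely supported measure is determined by its moments, so all limit points of the bounded curve $(\mathbf q(t),\mathbf x(t))$ define the same measure. Since $\inf_{i,t}q_i(t)>0$, every coordinate of a limit point of $\mathbf x(t)$ lies in the support of this measure. Thus $\mathbf x(t)$ has finitely many limit points and converges.

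If $\int z_iW_{ij}=\infty$, then $\int f_{ij}=\infty$, and (13) forces $x_i(\infty)=x_j(\infty)$. By connectivity, the limit is a consensus. By part 1, its value is $\hat\theta$. ∎

### B. Proof of Proposition 2

There is a nonempty proper subset $S$ of $\mathcal V$ that no persistent link leaves. Put $\omega(t)=\sum_{i\in S,\,j\notin S}W_{ij}(t)$, so that $J=\int\omega$ is finite.

Let $x_i(0)=1$ on $S$ and $x_i(0)=0$ elsewhere. For any schedule, opinions stay in $[0,1]$. Since $z_i\le1$, the function $m(t)=\min_{i\in S}x_i(t)$ satisfies $\dot m\ge-\omega m$ almost everywhere. Hence $m(t)\ge e^{-J}$ for all $t$.

Choose the variances so that $\sum_{i\in S}\nu_i<e^{-J}$. Then $\hat\theta<e^{-J}$, and no schedule is wise. ∎
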